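\documentclass{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sL}{\mathscr{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{\Large\textbf{The Critical Localisation Exponent of Expansions\\ for Mat\'ern Kernels on Bounded Domains}}
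\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study exact multilevel expansions of the Mat\'ern kernel of smoothness $\nu$ on a bounded open subset of $\R^d$. A term of level $j$ is required to be $O(2^{-j\nu}\exp(-ct^\gamma))$ at a distance of $t$ dyadic cells from its centre. We prove that, with boundedly many terms per cell, (i) if $\nu+d/2$ is an integer and $d\geq2$, then every $\gamma<d/(d-1)$ is attainable and no $\gamma>d/(d-1)$ is, so that exponential decay is not optimal, and (ii) if $\nu+d/2$ is not an integer, then precisely the exponents $\gamma<1$ are attainable. In both cases the critical exponent is attained with $O(j)$ terms per cell. In the second case this cannot be improved to $o(j)$; in the first we leave the question open. The existence statements come from a single expansion in compactly supported functions.
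\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be non-empty, bounded and open. Up to normalisation, the \emph{Mat\'ern kernel} of smoothness $\nu>0$ is $r(x,y)=\Phi(x-y)$, where
\[
\hat\Phi(\xi)=\int_{\R^d}\Phi(x)e^{-\ii\xi\cdot x}\dd x=(1+|\xi|^2)^{-s}\quad\text{ and }\quad s=\nu+d/2 .
\]
We call $s$ the \emph{order} of the kernel. Its reproducing kernel Hilbert space $\mathscr{H}_r(\R^d)$ is the Sobolev space of order $s$. An \emph{expansion} of $r$ on $\Omega$ is a countable family of real functions such that
\begin{equation}\label{eq:expansion}
r(x,y)=\sum_{m\in I}\psi_m(x)\psi_m(y)\quad\text{ for all }\quad x,y\in\Omega .
\end{equation}
Equivalently, $\sum_m\zeta_m\psi_m$ is a Mat\'ern field when the $\zeta_m$ are independent standard normal variables. The functions $\psi_m$ are automatically continuous. It is useful for each of them to be concentrated near one point, because this gives sparse factorisations of kernel matrices~\cite{SSO} and improved approximation rates for differential equations with random coefficients~\cite{BCM}.

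Tronarp and Karvonen~\cite{TK} found that, when $d=1$ and $s\in\N$, the space $\mathscr{H}_r(\R)$ has an orthonormal basis in which every function vanishes on a half-line, apart from $s$ \emph{null-space functions} that solve a differential equation on each half-line. These few functions carry all the dependence across the origin. For Markov processes on the line one can go further and obtain compactly supported expansions of L\'evy--Ciesielski type~\cite{TT}. Less is known in other dimensions and orders. Applying a square root of the kernel to Meyer wavelets gives algebraic decay of any degree~\cite{BJR,MST,BCM}, and band-limited wavelets of subexponential decay are also available~\cite{DH}. For integer orders, exponential decay is known for Lagrange functions~\cite{HNW} and for the operator-adapted wavelets and Cholesky factors of Green's functions~\cite{OS,SSO}. To our knowledge, it has not been known whether an exact expansion can decay faster than exponentially when $d\geq2$, or whether it can decay exponentially when $s\notin\N$. In this article we answer both questions.

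The exponent $d/(d-1)$ that appears below was observed and conjectured by Hauck and Peterseim~\cite{HP} for the localisation error of single-level spaces in numerical homogenisation. Their setting has rough coefficients, and we make no claim about it. Our problem has constant coefficients, but asks for an exact representation of the kernel as a sum of squares over all scales. Finite range decompositions~\cite{BGM,Bau} are exact and positive as well, but each of their levels is a translation-invariant kernel of infinite rank.

\subsection{Construction of localised expansions}

\begin{definition}\label{def:loc}
The expansion~\eqref{eq:expansion} has \emph{decay exponent} $\gamma>0$ and \emph{overlap} $(N_j)_{j\geq0}$ if there are a partition of $I$ into levels $I_0,I_1,\ldots$, centres $x_m\in\R^d$ and constants $C,c>0$ such that
\begin{equation}\label{eq:loc}
|\psi_m(x)|\leq C\,2^{-j\nu}\exp\big(-c\,(2^j|x-x_m|)^\gamma\big)\quad\text{ for }\quad x\in\Omega,\ m\in I_j,
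\end{equation}
and each dyadic cube of side $2^{-j}$ contains $x_m$ for at most $N_j$ indices $m\in I_j$.
\end{definition}

The functions need not be translates of one another, orthogonal, or linearly independent.

\begin{theorem}[Critical exponent]\label{thm:main}
Let $\nu>0$ and let $\Omega\subset\R^d$ be non-empty, bounded and open.
\begin{enumerate}
\item[(i)] Suppose that $s\in\N$ and $d\geq2$. For every $\gamma<d/(d-1)$ there is an expansion on $\Omega$ with decay exponent $\gamma$ and bounded overlap. For $\gamma=d/(d-1)$ there is one with overlap $O(j)$. For $\gamma>d/(d-1)$ there is none whose overlap grows at most polynomially.
\item[(ii)] Suppose that $s\notin\N$. An expansion on $\Omega$ with decay exponent $\gamma$ and bounded overlap exists if and only if $\gamma<1$. For $\gamma=1$ there is one with overlap $O(j)$ and none with overlap $o(j)$.
\end{enumerate}
\end{theorem}

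In both cases the critical exponent is $d/\delta$, where
\[
\delta=d-1\quad\text{ if }\quad s\in\N\qquad\text{ and }\qquad\delta=d\quad\text{ if }\quad s\notin\N .
\]
The existence statements are obtained by relabelling the terms of the following expansion.

\begin{theorem}[Compactly supported expansions]\label{thm:compact}
Let $\nu>0$ and let $\Omega\subset\R^d$ be bounded. There are constants $C,c>0$, which depend on $\nu$, $d$ and $\Omega$, and continuous functions $\phi_{i,k,n}$ such that
\[
r(x,y)=\sum_{i=0}^\infty\sum_{k\in\Z^d}\sum_{n=1}^\infty\phi_{i,k,n}(x)\phi_{i,k,n}(y)\quad\text{ for all }\quad x,y\in\Omega,
\]
where $\phi_{i,k,n}$ vanishes outside the ball of centre $2^{-i}k$ and radius $C2^{-i}$, and
\begin{equation}\label{eq:amplitude}
\sup|\phi_{i,k,n}|\leq C\,2^{-i\nu}\exp(-c\,n^{1/\delta}).
\end{equation}
When $\delta=0$, this means that $\sup|\phi_{i,k,n}|\leq C2^{-i\nu}$ and that $\phi_{i,k,n}=0$ for $n>C$.
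\end{theorem}

The number $\delta$ measures the size of the null-space. For integer $s$, distant parts of the field interact only through solutions of $(1-\Delta)^su=0$. The Taylor polynomials of degree $p$ of these solutions span $O(p^{d-1})$ dimensions, compared with order $p^d$ for general analytic functions. The finite null-space of~\cite{TK} is the case $d=1$.

This count is the basis of the fast multipole method~\cite{GR}. We also borrow the gluing of local solutions by a partition of unity~\cite{MB} and the hierarchical treatment of the far field~\cite{Hac}. These techniques do not by themselves produce positive-semidefinite levels, and most of our proof is devoted to obtaining positivity without enlarging the supports.

\subsection{On orthonormal bases}

The construction in~\cite[Theorem~1.1]{TK} produces orthonormal bases of the reproducing kernel Hilbert space on the whole space, whereas a general expansion on $\Omega$ is only a Parseval frame~\cite{LP}. The standard dilation argument shows that the two cannot be told apart on $\Omega$.

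Indeed, adjoin infinitely many zero functions to~\eqref{eq:expansion}. The map $r(\cdot,x)\mapsto(\psi_m(x))_{m\in I}$, for $x\in\Omega$, extends to an isometry between closed subspaces of $\mathscr{H}_r(\R^d)$ and $\ell_2(I)$. Both have infinite codimension, so the isometry extends to a unitary map. The preimages of the unit vectors form an orthonormal basis of $\mathscr{H}_r(\R^d)$ that agrees with $\{\psi_m\}$ on $\Omega$. Theorem~\ref{thm:main} therefore also describes how well an orthonormal basis of $\mathscr{H}_r(\R^d)$ can be localised on $\Omega$. It says nothing about the behaviour of this basis outside $\Omega$.

\section{Summary of expansions}

This section spells out the three cases. All statements concern bounded domains. Other length scales are obtained by dilating $\Omega$.

\subsection{Integer order on the line}

If $d=1$ and $\nu$ is a half-integer, then $\delta=0$. Theorem~\ref{thm:compact} gives boundedly many compactly supported functions per dyadic cell, as in the classical constructions for Markov processes.

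\subsection{Integer order in higher dimensions}

If $d\geq2$ and $s\in\N$, the critical exponent is $d/(d-1)$. For Whittle's kernel in the plane ($\nu=1$), every exponent below that of a Gaussian is attainable with bounded overlap. For the kernel $e^{-|x-y|}$ in $\R^3$ the critical exponent is $3/2$. The expansions are constructed in Section~\ref{sec:construction} and the lower bound is proved in Section~\ref{sec:integer}.

\subsection{Fractional order}

If $s\notin\N$, the critical exponent is one. This includes the kernel $e^{-|x-y|}$ in the plane. Exponential decay is possible only if the number of terms per cell is unbounded. The obstruction is the branching of $\hat\Phi$ at complex frequencies, which we use in Section~\ref{sec:fractional}.

\section{Expansions in compactly supported functions}\label{sec:construction}

For $\kappa>0$ and $0\leq t_0<t_1\leq\infty$ define
\begin{equation}\label{eq:heat}
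\Phi_\kappa^{t_0,t_1}(x)=\frac{(4\pi)^{-d/2}}{\Gamma(s)}\int_{t_0}^{t_1}t^{\nu-1}e^{-\kappa^2t-x\cdot x/(4t)}\dd t,
\qquad
\hat\Phi_\kappa^{t_0,t_1}(\xi)=\frac{1}{\Gamma(s)}\int_{t_0}^{t_1}t^{s-1}e^{-t(\kappa^2+|\xi|^2)}\dd t .
\end{equation}
Write $\Phi_\kappa=\Phi_\kappa^{0,\infty}$, so that $\hat\Phi_\kappa(\xi)=(\kappa^2+|\xi|^2)^{-s}$ and $\Phi=\Phi_1$. For every $\Lambda>0$,
\begin{equation}\label{eq:scaling}
\Lambda^{2\nu}\Phi_{\Lambda\kappa}^{t_0,t_1}(x/\Lambda)=\Phi_\kappa^{\Lambda^2t_0,\Lambda^2t_1}(x).
\end{equation}
Studying $\Phi$ on a grid of width $\kappa$ is thus the same as studying $\Phi_\kappa$ on $\Z^d$. We shall approximate the kernel on finer and finer grids in such a way that consecutive approximations differ by a banded and uniformly positive block matrix.

The construction has four parameters, $\varepsilon$, $\lambda$, $\Lambda$ and $\rho$, which are chosen in this order. Until they are fixed in Proposition~\ref{prop:increments}, the constants $C$ and $c$ depend only on $\nu$ and $d$. All spaces in this section are real, and $A\preceq B$ means that $B-A$ is positive-semidefinite.

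\subsection{Local function spaces}

Let $q$ be the least integer greater than $2s$. Let $b$ be the tensor product cardinal B-spline of degree $q+1$, which is of class $C^q$ and supported on $[0,q+2]^d$. The translates $b_k=b(\cdot-k)$, $k\in\Z^d$, sum to one. Set $R=4(q+2)$ and let $\sA_k$ be the Hilbert space of power series
\[
f(x)=\sum_{\alpha\in\N_0^d}a_\alpha(x-k)^\alpha\quad\text{ with }\quad\|f\|^2=\sum_\alpha a_\alpha^2R^{2|\alpha|}<\infty .
\]
By the Cauchy--Schwarz inequality, $|f|\leq C\|f\|$ on the complex polydisc of centre $k$ and radius $R/2$, and
\begin{equation}\label{eq:flat}
\sup_{\supp b_k}|f|\leq C2^{-p}\|f\|\quad\text{ if }\quad a_\alpha=0\text{ for all }|\alpha|<p .
\end{equation}

We define a closed subspace $\sN_k\subset\sA_k$, which depends on $\kappa$. If $s\notin\N$, then $\sN_k=\sA_k$. If $s\in\N$, then $\sN_k$ is the sum of the polynomials of degree less than $q$ and the solutions in $\sA_k$ of $(\kappa^2-\Delta)^sf=0$.

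\begin{lemma}[Size of the null-space]\label{lem:count}
For $p\geq1$, the elements of $\sN_k$ with no terms of degree less than $p$ form a subspace of codimension at most $Cp^\delta$.
\end{lemma}

\begin{proof}
This is clear if $s\notin\N$. If $s\in\N$, the equation expresses $\partial_1^{2s}f$ through derivatives $\partial^\alpha f$ with $|\alpha|\leq2s$ and $\alpha_1<2s$. By induction on $\alpha_1$, the coefficients of a solution with $|\alpha|<p$ are determined by those with $|\alpha|<p$ and $\alpha_1<2s$. There are at most $2sp^{d-1}$ of these. The polynomials add a bounded number of dimensions.
\end{proof}

Let $\sA=\bigoplus_k\sA_k$ and $\sN=\bigoplus_k\sN_k$. Let $\Pi$ be the orthogonal projection of $\sA$ onto $\sN$, and let $\tau$ be the orthogonal projection that keeps the terms of degree less than $q$ in each component. Then $\tau\Pi=\Pi\tau=\tau$. The components are glued together by
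\[
Uf=\sum_{k\in\Z^d}b_kf_k,
\]
which is a bounded map from $\sA$ to the Sobolev space $H^q(\R^d)$.

The polynomial parts are stored separately as one spline. Let $\sV$ be the space of square-integrable tensor product splines with integer knots that have degree $2q$ and smoothness $C^q$ in each variable. We use three standard facts about its B-spline basis~\cite{Sch}: it consists of the integer translates of finitely many compactly supported functions, it is a Riesz basis in $\sL_2(\R^d)$ for $\sV$, and each coefficient of a spline depends only on the values of the spline on the support of that B-spline. We norm $\sV$ by the $\ell_2$-norm of the coefficients. Define
\[
\sC=\sV\oplus(1-\tau)\sN,\qquad Wf=\big(U\tau f,(\Pi-\tau)f\big),\qquad V(v,f)=v+Uf .
\]
Then $W\colon\sA\to\sC$ satisfies
\begin{equation}\label{eq:W}
\|W\|\leq C,\qquad W\Pi=W\qquad\text{and}\qquad VW=U\Pi .
\end{equation}
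We assign each B-spline to the lowest corner of its support. This gives an orthogonal decomposition $\sC=\bigoplus_k\sC_k$ in which the functions in $V\sC_k$ are supported within distance $C$ of $k$. A block matrix is \emph{banded} if its $(k,l)$ block vanishes whenever $|k-l|$ exceeds some constant.

Write $(Uf)(x)=\langle U_x,f\rangle$. For an operator $A$ on $\sA$ we denote the kernel $\langle U_x,AU_y\rangle$ by $UAU^*$. The kernel $VAV^*$ of an operator on $\sC$ is defined likewise. Both are bounded by $C\|A\|$.

Conversely, suppose that $\Psi(x-y)$ is holomorphic and bounded when $x$ and $y$ lie in the polydiscs of radius $2R$ about $k$ and $l$. By Cauchy's estimates it is an element of $\sA_k\otimes\sA_l$. It therefore defines an operator $[\Psi]_{kl}\colon\sA_l\to\sA_k$ whose norm is at most $C$ times its supremum. If all the blocks exist, we call their matrix $[\Psi]$. Then $U[\Psi]U^*=\Psi(x-y)$.

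\begin{lemma}[Smooth functions]\label{lem:smooth}
There is $a>0$ such that, whenever $e^{a|\xi|}\hat g\in\sL_2$, the sequence $\iota g$ of Taylor series of $g$ at the points of $\Z^d$ satisfies
\begin{equation}\label{eq:iota}
\|\iota g\|\leq C\|e^{a|\xi|}\hat g\|_{\sL_2}\quad\text{ and }\quad\|(1-\tau)\iota g\|\leq C\||\xi|^qe^{a|\xi|}\hat g\|_{\sL_2}.
\end{equation}
If $t_0>0$, then $[\Phi_\kappa^{t_0,t_1}]$ is bounded and positive-semidefinite. For $\lambda\geq1$, the operator $H=[\Phi_\kappa^{\lambda,\infty}]$ satisfies
\begin{equation}\label{eq:projection}
\|H-\Pi H\Pi\|\leq C\lambda^{s-q/2}.
\end{equation}
\end{lemma}

\begin{proof}
The Sobolev inequality on unit cubes gives
\[
\sum_k|\partial^\alpha g(k)|^2\leq C\int_{\R^d}(1+|\xi|)^{2d}|\xi^\alpha|^2|\hat g(\xi)|^2\dd\xi .
\]
Multiply by $R^{2|\alpha|}/\alpha!^2$ and sum over all $\alpha$, or over $|\alpha|\geq q$. This proves~\eqref{eq:iota} with $a=3dR$.

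For real and even $h$, let $\iota_h\varphi=\iota(h*\varphi)$ for $\varphi\in\sL_2$. Since $\int h_1(x-t)h_2(y-t)\dd t=(h_1*h_2)(x-y)$, we have
\begin{equation}\label{eq:factor}
[\Phi_\kappa^{t_0,t_1}]=\iota_{h_1}\iota_{h_2}^*\quad\text{ if }\quad\hat h_1\hat h_2=\hat\Phi_\kappa^{t_0,t_1}
\end{equation}
and both $e^{a|\xi|}\hat h_1$ and $e^{a|\xi|}\hat h_2$ are bounded. The choice $h_1=h_2$ proves boundedness and positivity.

Next choose $\hat h_2=e^{-a|\xi|}$. By~\eqref{eq:heat}, $\hat\Phi_\kappa^{\lambda,\infty}(\xi)\leq2^s|\xi|^{-2s}e^{-\lambda|\xi|^2/2}$, and so
\[
\|(1-\Pi)H\|\leq\|(1-\tau)H\|\leq C\sup_\xi|\xi|^{q-2s}e^{2a|\xi|-\lambda|\xi|^2/2}\leq C\lambda^{s-q/2}.
\]
The identity $H-\Pi H\Pi=(1-\Pi)H+\Pi H(1-\Pi)$ now gives~\eqref{eq:projection}.
\end{proof}

\subsection{Change of scale}

Let $\Lambda\geq8$ be an integer and $Df=\Lambda^\nu f(\cdot/\Lambda)$. A prime indicates that $\kappa$ is replaced by $\kappa'=\Lambda\kappa$. The refinement equation of B-splines reads
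\[
b_l(x/\Lambda)=\sum_kc_{kl}b_k(x),\qquad c_{kl}\geq0,\qquad\sum_lc_{kl}=1,\qquad\sum_kc_{kl}=\Lambda^d,
\]
where $c_{kl}=0$ unless $k/\Lambda-l\in[0,q+2]^d$. Define $S$ on $\sA$ by
\[
(Sf)_k=\sum_lc_{kl}Df_l .
\]
If $c_{kl}\neq0$, then $|Df_l|\leq C\Lambda^\nu\|f_l\|$ on the polydisc of centre $k$ and radius $\Lambda R/4$. The Taylor coefficients of $Df_l$ at $k$ thus satisfy $|a_\alpha|R^{|\alpha|}\leq C\Lambda^\nu(4/\Lambda)^{|\alpha|}\|f_l\|$. Jensen's inequality and summation over $k$ yield
\begin{equation}\label{eq:S}
\|S\|\leq C\Lambda^s\quad\text{ and }\quad\|(1-\tau)S\|\leq C\Lambda^{s-q}.
\end{equation}
Moreover, $US=DU$ and $S\sN'\subset\sN$. Define
\[
T\colon\sV\oplus\sA\to\sC,\qquad T(v,f)=(Dv,0)+WSf,
\]
and let $T_0$ be the restriction of $T$ to $\sC'$. By~\eqref{eq:W}, $VT_0=DV$ on $\sC'$.

The next lemma says that a coarse function, seen on the fine grid, is controlled by one frequency band of the kernel up to a small remainder. It is essential that $C_0$ does not depend on $\lambda$ or $\Lambda$.

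\begin{lemma}[Contraction]\label{lem:contraction}
Let $\lambda\geq1$, $\Lambda^2\geq4\lambda$, $\kappa\leq1/\Lambda$ and $B=[\Phi_\kappa^{\lambda,\Lambda^2\lambda}]$. There is $C_0$, which depends only on $\nu$ and $d$, such that
\[
TT^*\preceq C_0\,WBW^*+C_0\lambda^q\Lambda^{2s-2q}\,\mathrm{Id}.
\]
\end{lemma}

\begin{proof}
Let $(v,f)$ have norm one and set $u=v+Uf$, so that $\|u\|_{H^q}\leq C$. A change of variables gives
\begin{equation}\label{eq:Du}
\int_{\R^d}(\Lambda^{-2}+|\xi|^2)^s|\widehat{Du}(\xi)|^2\dd\xi\leq C\quad\text{ and }\quad\||\xi|^q\widehat{Du}\|_{\sL_2}\leq C\Lambda^{s-q}.
\end{equation}
Let $\hat g$ be the restriction of $\widehat{Du}$ to the ball $|\xi|^2\leq1/(4\lambda)$. Define the linear maps $T_1(v,f)=W\iota g$ and $T_2=T-T_1$.

On this ball, $y=\Lambda^{-2}+|\xi|^2$ satisfies $y\geq\kappa^2+|\xi|^2$ and $[1/(2y),1/y]\subset[\lambda,\Lambda^2\lambda]$. Hence $\hat\Phi_\kappa^{\lambda,\Lambda^2\lambda}(\xi)\geq cy^{-s}$ by~\eqref{eq:heat}. Let $\hat h$ be the positive square root of $\hat\Phi_\kappa^{\lambda,\Lambda^2\lambda}$. By~\eqref{eq:Du}, $g=h*\varphi$ with $\|\varphi\|_{\sL_2}\leq C$. Thus $T_1=W\iota_hJ$ for an operator $J$ of norm at most $C$, and~\eqref{eq:factor} gives $T_1T_1^*\preceq CWBW^*$.

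Set $e=(1-\tau)(Sf-\iota g)$. By~\eqref{eq:iota}, \eqref{eq:S} and~\eqref{eq:Du}, $\|e\|\leq C\Lambda^{s-q}$. Since $Dv+USf=Du$ and $U\iota g=g$,
\[
T_2(v,f)=(Du-g-Ue,\ \Pi e).
\]
The first component is a spline, whose norm is equivalent to its $\sL_2$-norm, and $\|Du-g\|_{\sL_2}\leq C\lambda^{q/2}\Lambda^{s-q}$ by~\eqref{eq:Du}. Therefore $\|T_2\|\leq C\lambda^{q/2}\Lambda^{s-q}$. The claim follows from $TT^*\preceq2T_1T_1^*+2T_2T_2^*$.
\end{proof}

\subsection{Positivity of the increments}

Let $\rho$ be large. If $|k-l|>\rho$ and $x$ and $y$ lie in the polydiscs of radius $2R$ about $k$ and $l$, then $\operatorname{Re}\,(x-y)\cdot(x-y)\geq|k-l|^2/2$. By~\eqref{eq:heat}, the block $[\Phi_\kappa]_{kl}$ is then defined, and
\[
\|[\Phi_\kappa^{0,\lambda}]_{kl}\|\leq C\lambda^\nu e^{-|k-l|^2/(8\lambda)}.
\]
Let $E$ have the blocks $[\Phi_\kappa^{0,\lambda}]_{kl}$ for $|k-l|>\rho$ and zero blocks otherwise. By Schur's test, for fixed $\lambda$ we have $\|E\|\to0$ as $\rho\to\infty$, uniformly in $\kappa$. With $H$ as in Lemma~\ref{lem:smooth}, define
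\[
M=\Pi(H+E)\Pi\quad\text{ and }\quad K_\kappa=UMU^*+\varepsilon VV^*=V(WMW^*+\varepsilon\,\mathrm{Id})V^* .
\]
If $s\in\N$, then $(\kappa^2-\Delta)^s\Phi_\kappa=0$ away from the origin. For every $s$, the projection $\Pi$ therefore leaves the distant blocks unchanged:
\begin{equation}\label{eq:far}
M_{kl}=[\Phi_\kappa]_{kl}\quad\text{ if }\quad|k-l|>\rho .
\end{equation}
The term $\varepsilon VV^*$ provides a margin of positivity, which is paid back on the next level.

\begin{proposition}[Positive increments]\label{prop:increments}
One can choose $\varepsilon$, $\lambda$, $\rho$ and a power of two $\Lambda$, depending only on $\nu$ and $d$, such that the following hold.
\begin{enumerate}
\item[(a)] $WMW^*+\varepsilon\,\mathrm{Id}\succeq0$ and $|K_\kappa(x,y)-\Phi_\kappa(x-y)|\leq C$ for all $\kappa\leq1$ and $x,y\in\R^d$.
\item[(b)] For $\kappa\leq1/\Lambda$,
\[
K_\kappa(x,y)-\Lambda^{2\nu}K_{\kappa'}(x/\Lambda,y/\Lambda)=(VAV^*)(x,y),
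\]
where $\frac{\varepsilon}{4}\mathrm{Id}\preceq A\preceq C\,\mathrm{Id}$ and $A$ is banded with a bandwidth independent of $\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $VW=U\Pi$, $\Pi S\Pi'=S\Pi'$, $US=DU$ and $VT_0=DV$. The identity in (b) therefore holds with
\[
A=W(M-SM'S^*)W^*+\varepsilon(\mathrm{Id}-T_0T_0^*).
\]
Suppose that $|k_1-k_2|>\Lambda(\rho+\sqrt d\,(q+2))$ and $c_{k_1l_1}c_{k_2l_2}\neq0$. Then $|l_1-l_2|>\rho$. By~\eqref{eq:far}, \eqref{eq:scaling} and $\sum_lc_{kl}=1$, the $(k_1,k_2)$ blocks of $M$ and $SM'S^*$ both equal $[\Phi_\kappa]_{k_1k_2}$. Hence $M-SM'S^*$ is banded. The operator $W$ connects only blocks at a bounded distance from each other, and $T_0$ maps $\sC'_l$ into blocks within distance $C\Lambda$ of $\Lambda l$. Thus $A$ is banded.

The same computation gives $SH'S^*=[\Phi_\kappa^{\Lambda^2\lambda,\infty}]=H-B$. Using $W\Pi=W$, we obtain
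\begin{equation}\label{eq:A}
\begin{split}
A={}&WBW^*+WS(H'-\Pi'H'\Pi')S^*W^*+\varepsilon(\mathrm{Id}-T_0T_0^*)\\
&+W(E-S\Pi'E'\Pi'S^*)W^* .
\end{split}
\end{equation}
We now fix the parameters.
\begin{enumerate}
\item Set $\varepsilon=1/(2C_0)$.
\item Choose $\lambda\geq1$ such that the right-hand side of~\eqref{eq:projection} is at most $\varepsilon$.
\item Choose a power of two $\Lambda\geq\max\{8,2\sqrt\lambda\}$ such that $C_0\lambda^q\Lambda^{2s-2q}\leq1/4$.
\item Choose $\rho$ such that both $WEW^*$ and the last term of~\eqref{eq:A} have norm at most $\varepsilon/4$ for all $\kappa$.
\end{enumerate}
Both $WS$ and $T_0$ are restrictions of $T$, so that $WSS^*W^*\preceq TT^*$ and $T_0T_0^*\preceq TT^*$. By Lemma~\ref{lem:contraction},
\[
A\succeq WBW^*-2\varepsilon TT^*+\tfrac34\varepsilon\,\mathrm{Id}\succeq\tfrac14\varepsilon\,\mathrm{Id}.
\]
Each term in~\eqref{eq:A} is bounded uniformly in $\kappa$; for $B$ this follows from~\eqref{eq:heat}, \eqref{eq:iota} and~\eqref{eq:factor}. This proves (b).

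For (a), we have $WMW^*=WHW^*+WEW^*\succeq-\frac\varepsilon4\mathrm{Id}$. Furthermore, $\|M-H\|\leq C$ by~\eqref{eq:projection}, $UHU^*=\Phi_\kappa^{\lambda,\infty}(x-y)$, and $|\Phi_\kappa^{0,\lambda}|\leq C\lambda^\nu$ on $\R^d$. These give the bound on $K_\kappa-\Phi_\kappa$.
\end{proof}

\subsection{Expansion of the increments}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
For $i\geq0$ let $\kappa=\Lambda^{-i}$ and $r_i(x,y)=\kappa^{2\nu}K_\kappa(x/\kappa,y/\kappa)$. By Proposition~\ref{prop:increments}(a) and~\eqref{eq:scaling}, $|r-r_i|\leq C\kappa^{2\nu}$. Hence
\begin{equation}\label{eq:telescope}
r=r_0+\sum_{i=1}^\infty(r_i-r_{i-1}),\quad\text{ where }\quad(r_i-r_{i-1})(x,y)=\kappa^{2\nu}(VAV^*)(x/\kappa,y/\kappa).
\end{equation}

We first split $A$ into local positive pieces by averaging over boxes, a device familiar from localisation arguments for Schr\"odinger operators. For $z\in\Z^d$, let $P_z$ be the projection of $\sC$ onto the blocks with index in $z+\{0,\ldots,N-1\}^d$. Two indices $k$ and $l$ lie together in exactly $N^d\beta_{kl}$ of these boxes, where
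\[
\beta_{kl}=\prod_{e=1}^d\big(1-|k_e-l_e|/N\big)_+ .
\]
Take $N$ larger than twice the bandwidth of $A$. Let $\tilde A_{kl}=A_{kl}/\beta_{kl}$ within the band and $\tilde A_{kl}=0$ outside it. The band consists of boundedly many diagonals, and $|1/\beta_{kl}-1|\leq C/N$ on each. Thus $\|\tilde A-A\|\leq C/N$, and we can fix $N$ independently of $i$ so that $\tilde A\succeq0$. Then, block by block,
\[
A=\sum_{z\in\Z^d}A_z,\quad\text{ where }\quad A_z=N^{-d}P_z\tilde AP_z\quad\text{ and }\quad0\preceq A_z\preceq C\,\mathrm{Id}.
\]

Next we expand each piece. For $p\geq1$, let $\mathscr{F}_p$ consist of those $e\in P_z\sC$ for which $A_z^{1/2}e$ has zero spline part and has no terms of degree less than $p$ in any of its power series. By Lemma~\ref{lem:count}, $\mathscr{F}_p$ has codimension at most $Cp^\delta$ in $\mathscr{F}_0=P_z\sC$. These spaces decrease, and $A_z^{1/2}$ vanishes on their intersection. List orthonormal bases of $\mathscr{F}_0\ominus\mathscr{F}_1,\ \mathscr{F}_1\ominus\mathscr{F}_2,\ldots$ in this order as $e_1,e_2,\ldots$, and put $\varphi_{z,n}=VA_z^{1/2}e_n$. If the list is finite, complete it with zero functions. Parseval's identity gives
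\[
(VA_zV^*)(x,y)=\sum_n\varphi_{z,n}(x)\varphi_{z,n}(y).
\]
Each $\varphi_{z,n}$ is bounded by $C$ and supported within distance $C$ of $z$. If $n>Cp^\delta$, then $e_n\in\mathscr{F}_p$, and $|\varphi_{z,n}|\leq C2^{-p}$ by~\eqref{eq:flat}. Consequently $|\varphi_{z,n}|\leq C\exp(-cn^{1/\delta})$ if $\delta\geq1$, and $\varphi_{z,n}=0$ for $n>C$ if $\delta=0$.

The functions $\kappa^\nu\varphi_{z,n}(\cdot/\kappa)$ have the required properties on the dyadic level $i\log_2\Lambda$. The remaining positive levels are left empty.

On $\Omega\times\Omega$, the kernel $r_0$ involves only finitely many blocks of the bounded positive-semidefinite operator $WMW^*+\varepsilon\,\mathrm{Id}$. We compress this operator to those blocks, expand it in the same way as $A_z$, and give the resulting functions the indices $i=0$ and $k=0$. Only here do the constants depend on $\Omega$.

By~\eqref{eq:telescope}, the squares of all these functions sum to $r(x,x)$ at each $x\in\Omega$. The expansion therefore converges absolutely and may be summed in any order.
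\end{proof}

\subsection{Localisation}

A function with a large support and a very small amplitude satisfies~\eqref{eq:loc} on a finer level than its support suggests. This converts~\eqref{eq:amplitude} into spatial decay.

\begin{proposition}[Relabelling]\label{prop:relabel}
Suppose that an expansion has the form in Theorem~\ref{thm:compact} for some real $\delta>0$. Then, for every $\gamma>0$, it has decay exponent $\gamma$ and overlap
\[
N_j=\bigg\lceil\sum_{l=0}^j2^{l(\gamma\delta-d)}\bigg\rceil .
\]
\end{proposition}

\begin{proof}
Assign $\phi_{i,k,n}$ to the level $j=i+l$, where $l\geq0$ is the least integer with $n\leq2^{l\gamma\delta}$. Then $n^{1/\delta}\geq2^{(l-1)\gamma}$. Its centre $x_m$ will be a point of the cube $2^{-i}(k+[0,1)^d)$, so that $2^j|x-x_m|\leq C2^l$ on its support. Hence, with different constants in each bound,
\[
|\phi_{i,k,n}(x)|\leq C2^{-j\nu}2^{l\nu}\exp(-c2^{l\gamma})\leq C2^{-j\nu}\exp\big(-c(2^j|x-x_m|)^\gamma\big).
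\]
Fix $j$ and place the centres for $l=0,1,\ldots,j$ in turn. At stage $l$, each dyadic cube of side $2^{l-j}$ receives at most $2^{l\gamma\delta}$ centres. Together with the earlier ones it then contains at most
\[
\sum_{l'=0}^l2^{(l-l')d}2^{l'\gamma\delta}\leq2^{ld}N_j
\]
centres. It has $2^{ld}$ subcubes of side $2^{-j}$, so the new centres can be placed without putting more than $N_j$ in any of them.
\end{proof}

This overlap is bounded for $\gamma<d/\delta$ and equals $j+1$ for $\gamma=d/\delta$, which proves all existence statements in Theorem~\ref{thm:main}. Together with the non-existence statements proved below, the proposition also shows that, when $\delta\geq1$, the power $1/\delta$ in~\eqref{eq:amplitude} cannot be increased.

\subsection{Truncation error}

\begin{proposition}[Sparse truncation]\label{prop:truncation}
For every $J\geq1$, the expansion in Theorem~\ref{thm:compact} has a partial sum $\tilde r$ of at most $C2^{Jd}$ terms such that $|r-\tilde r|\leq C2^{-2J\nu}$ on $\Omega\times\Omega$, and at most $CJ^{\delta+1}$ of its functions are non-zero at any one point.
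\end{proposition}

\begin{proof}
Discard the functions that vanish on $\Omega$ and those with $i>J$. If $\delta\geq1$, discard also those with $n>(a(J-i+1))^\delta$, where $a$ is a large constant. For each $i$, a point lies in the supports for boundedly many $k$. The error is therefore at most
\[
C\sum_{i>J}2^{-2i\nu}+C\sum_{i\leq J}2^{-2i\nu}e^{-ca(J-i)}\leq C2^{-2J\nu}.
\]
There remain at most $C\sum_{i\leq J}2^{id}(J-i+1)^\delta\leq C2^{Jd}$ functions. At most $C\sum_{i\leq J}(J-i+1)^\delta$ of them are non-zero at a given point.
\end{proof}

For $s\in\N$, the kernel matrix of any $N$ points of $\Omega$ is thus within $\eta\in(0,1/2)$ of $\Psi\Psi^{\mathsf T}$ in the Frobenius norm, for a matrix $\Psi$ with $O(N\log^d(N/\eta))$ non-zero entries. Exponential decay gives $O(N\log N\log^d(N/\eta))$ entries for the Cholesky factor of a Green's matrix at homogeneously distributed points~\cite[Theorem~1.1]{SSO}. Unlike that factor, $\Psi$ is rectangular, and we make no claim about the cost of computing it.

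\section{Lower bound for integer order}\label{sec:integer}

The \emph{rank} of a kernel is the least number of products $f(x)g(y)$ of continuous functions that sum to it. Both lower bounds start from the following splitting.

\begin{lemma}[Splitting]\label{lem:split}
Suppose that $r$ has an expansion on $\Omega$ with decay exponent $\gamma$ and an overlap of at most polynomial growth. For $L=2^J$ and $u\geq1$ we can write $r=F+P+E$ on $\Omega\times\Omega$, where
\[
\rank F\leq C\sum_{j<J}N_j(2^j+u)^d,\qquad|P(x,y)|\leq Ce^{-c(L|x-y|)^\gamma},\qquad|E(x,y)|\leq Ce^{-cu^\gamma},
\]
and the constants do not depend on $J$ or $u$.
\end{lemma}

\begin{proof}
Let $P$ collect the levels $j\geq J$. Among the terms of a level $j<J$, put into $F$ those whose centre is within $2^{-j}u$ of $\Omega$, and put the others into $E$. The rank bound follows by counting cubes.

Every centre is at distance at least $|x-y|/2$ from one of $x$ and $y$. By~\eqref{eq:loc}, level $j$ therefore contributes at most $CN_j2^{-2j\nu}e^{-c(2^j|x-y|)^\gamma}$ to $P$. Similarly, it contributes at most $CN_j2^{-2j\nu}e^{-cu^\gamma}$ to $E$. It remains to sum over $j$.
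\end{proof}

\begin{proposition}[Off-diagonal rank]\label{prop:offdiag}
Let $d\geq2$ and $s\in\N$. There are disjoint compact sets $X,Y\subset\Omega$ and $c>0$ such that, for all large $t$, every kernel $F$ with $|r-F|\leq e^{-t}$ on $X\times Y$ has rank at least $ct^{d-1}$.
\end{proposition}

\begin{proof}
After a translation, $\Omega$ contains a ball of radius $5a$ about the origin. Let $X=\{|x|\leq2a\}$ and $Y=\{|y|=4a\}$. Let $\chi\geq0$ be a non-zero smooth radial function supported in $\{|x|\leq a\}$, and let $G=(1-\Delta)^{s-1}\Phi$ be the fundamental solution of $1-\Delta$. By the mean value property for $(1-\Delta)G=0$, there is $c_\chi>0$ such that $\chi*G=c_\chi G$ on $\{|x|>a\}$.

Convolve $r-F$ in the variable $x$ with $(1-\Delta)^{s-1}\chi$. This shows that, on $\{|x|=a\}\times Y$, the kernel $G(x-y)$ is within $Ce^{-t}$ of a kernel of rank at most $\rank F$.

Regard $G(a\omega-4a\omega')$ as an integral kernel on the unit sphere. By the addition theorem for modified Bessel functions~\cite[Chapter~XI]{Wat}, the spherical harmonics of degree $l$ are eigenfunctions with eigenvalue
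\[
(4a^2)^{-\mu}\,\mathrm{I}_{l+\mu}(a)\,\mathrm{K}_{l+\mu}(4a),\quad\text{ where }\quad\mu=d/2-1 .
\]
These numbers are positive and asymptotic to a constant times $4^{-l}/l$, so they are at least $c5^{-l}$. The harmonics of degree at most $p$ span at least $cp^{d-1}$ dimensions. If $\rank F$ is smaller than this dimension, the approximating operator annihilates a non-zero function in their span, and so $c5^{-p}\leq Ce^{-t}$. This fails for $p=\lfloor t/2\rfloor$ and large $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Only non-existence remains. Apply Lemma~\ref{lem:split} with $u=L$. On $X\times Y$ we have $|r-F|\leq Ce^{-cL^\gamma}$, while $\rank F\leq CJ^CL^d$. Proposition~\ref{prop:offdiag} gives $L^{\gamma(d-1)}\leq CJ^CL^d$ for all large $J$. Hence $\gamma\leq d/(d-1)$.
\end{proof}

\section{Lower bound for fractional order}\label{sec:fractional}

For $\gamma=1$, a single off-diagonal block can force a rank of order $L^d$ at most, which is compatible with bounded overlap. To gain the missing logarithm, we continue the splitting of Lemma~\ref{lem:split} analytically around the branch points of $\hat\Phi$. The exponentially decaying part is single-valued, whereas the spectral density acquires the factor $e^{-2\pi\ii s}$.

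\subsection{Continuation of approximate rank}

We need to know that approximate low rank survives analytic continuation. Subharmonicity of the log-determinant controls only a small fraction of the singular values. We amplify it by the well-known tensor power trick.

\begin{lemma}[Continuation of rank]\label{lem:tensor}
Let $\mathcal{D}\subset\C$ be a bounded domain and $\mathcal{I}\subset\mathcal{D}$ a compact segment. Let $\theta>0$ be the harmonic measure of $\mathcal{I}$ in $\mathcal{D}\setminus\mathcal{I}$ at a point $z_0$. Let $Z\colon\mathcal{D}\to\C^{n\times n}$ be holomorphic with $\|Z\|\leq1/2$, and let $t,u\geq1$. Suppose that $Z(z)$ has at least $3n/4$ singular values not exceeding $e^{-t}$ for every $z\in\mathcal{I}$, and that $Z(z_0)$ has at least $3n/4$ singular values not less than $e^{-u}$. Then
\[
t\leq243\,\theta^{-2}u .
\]
\end{lemma}

\begin{proof}
For $p\geq1$, let $Z_e$ act as $Z$ on the $e$th factor of $(\C^n)^{\otimes p}$. Define
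\[
\varphi(z)=n^{-p}\log\det\bigg(e^{-2t}\,\mathrm{Id}+\frac1p\sum_{e=1}^pZ_e(z)^*Z_e(z)\bigg).
\]
By the Cauchy--Binet formula, the determinant is a sum of squared moduli of holomorphic functions. Hence $\varphi$ is subharmonic. If $\sigma_1,\ldots,\sigma_p$ are drawn independently and uniformly from the $n$ singular values of $Z(z)$, then
\[
\varphi(z)=\mathbb{E}\log\bigg(e^{-2t}+\frac1p\sum_{e=1}^p\sigma_e^2\bigg),
\]
and the logarithm is always negative.

On $\mathcal{I}$, all $\sigma_e$ are at most $e^{-t}$ with probability at least $(3/4)^p$, so that $\varphi\leq-(3/4)^pt$. At $z_0$, all $\sigma_e$ are less than $e^{-u}$ with probability at most $4^{-p}$, so that $\varphi(z_0)\geq-2t4^{-p}-2u-\log p$. The two-constants theorem~\cite[Section~4.3]{Ran} gives $\varphi(z_0)\leq\theta\max_{\mathcal{I}}\varphi$. Therefore
\[
(3^p\theta-2)\,t\leq4^p(2u+\log p)\leq3\cdot9^pu .
\]
Take the least $p$ with $3^p\theta\geq3$. Then $9^p\leq81\theta^{-2}$, and the claim follows.
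\end{proof}

\subsection{Monodromy of the spectral density}

The following proposition assumes no positivity or symmetry of the splitting.

\begin{proposition}[Logarithmic excess of rank]\label{prop:monodromy}
Let $s\notin\N$ and $a\geq1$. There is $c>0$ such that the following holds for all large $\ell$. Suppose that $\ell^{-a}\leq\kappa\leq1/16$ and that $\Phi_\kappa(x-y)=F(x,y)+P(x,y)+E(x,y)$ for $x,y\in Q=[-\ell,\ell]^d$, where the three kernels are measurable and
\[
|P(x,y)|\leq\ell^ae^{-|x-y|}\quad\text{ and }\quad|E(x,y)|\leq\exp(-\ell^{1/3}).
\]
Then $\rank F\geq c\,\ell^d\log\ell$.
\end{proposition}

\begin{proof}
\emph{Test functions.} Let $\eta=1/(16\sqrt d)$. Choose a Gevrey cut-off $0\leq\hat g\leq1$ that equals one on $[-\eta/2,\eta/2]^d$, vanishes outside $[-\eta,\eta]^d$, and satisfies $|g(x)|\leq C\exp(-c|x|^{1/2})$. For $M\geq1$, let $\mathscr{X}\subset\sL_2(\R^d)$ be the complex span of the functions
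\[
e^{2\ii\eta hx_1}g(x-y),\quad\text{ where }\quad h\in\Z,\quad(2|h|+1)\eta\leq M,\quad y\in(2\pi/\eta)\Z^d\cap[-\ell/2,\ell/2]^d .
\]
Different values of $h$ give orthogonal functions, and the $\eta\Z^d$-periodisation of $\hat g^2$ lies between $1$ and $3^d$. These functions therefore form a Riesz sequence with bounds independent of $M$ and $\ell$. In particular, $n=\dim\mathscr{X}$ is comparable to $M\ell^d$.

Take $M=C_1(1+\ell^{-d}\rank F)$, with $C_1\geq1$ so large that $\rank F\leq n/4$. It suffices to prove that $M\geq c\log\ell$, so we may assume that $M\leq\log\ell$. The Fourier transform of any $f\in\mathscr{X}$ is supported in $\Sigma=[-M,M]\times[-\eta,\eta]^{d-1}$. If $f$ has norm one and $\ell$ is large, then
\begin{equation}\label{eq:tails}
\|f\|_{\sL_1(\R^d)}\leq C\sqrt n\quad\text{ and }\quad\|f\|_{\sL_1(\R^d\setminus Q)}\leq\exp(-c\ell^{1/2}).
\end{equation}

\emph{Real frequency shifts.} For $z\in\R$, define an operator $Z_0(z)$ on $\mathscr{X}$ by
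\begin{equation}\label{eq:Z}
\langle f_1,Z_0(z)f_2\rangle=\frac{1}{(2\pi)^d}\int_\Sigma\hat\Phi_\kappa(\xi+ze_1)\overline{\hat f_1(\xi)}\hat f_2(\xi)\dd\xi-\int_Q\int_Qe^{-\ii z(x_1-y_1)}P(x,y)\overline{f_1(x)}f_2(y)\dd x\dd y,
\end{equation}
where $e_1$ is the first coordinate vector. The first term is the form of the kernel $e^{-\ii z(x_1-y_1)}\Phi_\kappa(x-y)$ on $\R^d\times\R^d$. Thus $Z_0(z)$ consists of the contributions of $F$, of $E$, and of $\Phi_\kappa$ outside $Q\times Q$. By~\eqref{eq:tails} and $|\Phi_\kappa|\leq C\ell^{2a\nu}$,
\begin{equation}\label{eq:lowrank}
Z_0(z)\text{ is within }\exp(-\ell^{1/4})\text{ of an operator of rank at most }n/4 .
\end{equation}

\emph{Continuation.} Consider the arch-shaped domain
\[
\mathcal{D}=\{|\operatorname{Re}z|<M+3,\ |\operatorname{Im}z|<\tfrac12\}\setminus\{|\operatorname{Re}z|\leq M+1,\ \operatorname{Im}z\leq\tfrac14\}.
\]
For $\xi\in\Sigma$ put $w=(\kappa^2+\xi_2^2+\cdots+\xi_d^2)^{1/2}\leq1/8$. If $z\in\mathcal{D}$, each of the numbers $\xi_1+z\pm\ii w$ has either a real part of modulus greater than one or an imaginary part greater than $1/8$. With arguments in $(-\pi/2,3\pi/2)$, the function
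\[
m_z(\xi)=(\xi_1+z+\ii w)^{-s}(\xi_1+z-\ii w)^{-s}
\]
is therefore holomorphic in $z\in\mathcal{D}$ and bounded by $8^{2s}$. Define $Z(z)$ by~\eqref{eq:Z} with $m_z(\xi)$ in place of $\hat\Phi_\kappa(\xi+ze_1)$. Then $Z$ is holomorphic on $\mathcal{D}$, and Schur's test gives $\|Z\|\leq C_2\ell^a$ for some $C_2\geq1$.

For real $z>M+1$ the two arguments sum to zero, so that $Z=Z_0$ on $\mathcal{I}=[M+\frac32,M+\frac52]$. At $z_0=-M-2$ they sum to $2\pi$, so that
\[
m_{z_0}(\xi)=e^{-2\pi\ii s}\,\hat\Phi_\kappa(\xi+z_0e_1).
\]
Hence $Z_0(z_0)-Z(z_0)$ is $1-e^{-2\pi\ii s}$ times a positive operator whose eigenvalues are at least $(2M+3)^{-2s}$. The scalar factor is non-zero because $s\notin\N$. By~\eqref{eq:lowrank}, $\|Z(z_0)f\|\geq\ell^{-1}\|f\|$ on a subspace of dimension at least $3n/4$.

\emph{Conclusion.} Lemma~\ref{lem:tensor} applies to $Z/(2C_2\ell^a)$ with $t=\ell^{1/4}$ and $u=C\log\ell$. The harmonic measure of $\mathcal{I}$ at $M+2+\ii/8$ is bounded below by an absolute constant, by comparison with the right leg of the arch. This point is joined to $z_0$ by a path of length $O(M)$ that stays at distance at least $1/8$ from the boundary of $\mathcal{D}\setminus\mathcal{I}$. Harnack's inequality gives $\theta\geq e^{-CM}$. Thus $\ell^{1/4}\leq Ce^{CM}\log\ell$, which implies $M\geq c\log\ell$.
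\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
An expansion with decay exponent $\gamma\geq1$ also has decay exponent one. It therefore remains to exclude $\gamma=1$ with $N_j=o(j)$. In that case Lemma~\ref{lem:split} with $u=L^{1/2}$ gives
\[
\rank F=o(L^d\log L),\qquad|P(x,y)|\leq Ce^{-c_1L|x-y|},\qquad|E(x,y)|\leq Ce^{-c\sqrt L}.
\]
Set $\kappa=1/(c_1L)$ and recall that $\Phi_\kappa(x-y)=\kappa^{-2\nu}r(\kappa x,\kappa y)$. After a translation, this dilation turns a fixed cube in $\Omega$ into $[-\ell,\ell]^d$, with $\ell$ proportional to $L$. For large $L$, the hypotheses of Proposition~\ref{prop:monodromy} hold with $a=2\nu+2$. Hence $\rank F\geq cL^d\log L$, a contradiction.
\end{proof}

\section{Conclusion}

We have shown that, on a bounded domain, the localisation of a Mat\'ern expansion is governed by the size of the null-space through which distant points interact. On the line this space is finite-dimensional for half-integer smoothness, as found in~\cite{TK}. For integer order in higher dimensions it is small enough to permit faster than exponential decay, with critical exponent $d/(d-1)$. For fractional order the critical exponent is one, and it is attained with overlap $O(j)$ but not $o(j)$.

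Two questions remain. For integer order and $d\geq2$, we do not know whether the critical exponent itself can be attained with bounded overlap. Our functions are also not given in closed form, and the constants in their construction are large. It would be useful to have explicit functions with the same localisation, beginning with Whittle's kernel in the plane.

\begin{thebibliography}{99}
\small

\bibitem{BCM} M.~Bachmayr, A.~Cohen and G.~Migliorati. Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. \emph{J. Fourier Anal. Appl.} 24, 2018. arXiv:1603.05559.

\bibitem{Bau} R.~Bauerschmidt. A simple method for finite range decomposition of quadratic forms and Gaussian fields. \emph{Probab. Theory Related Fields} 157, 2013.

\bibitem{BJR} A.~Benassi, S.~Jaffard and D.~Roux. Elliptic Gaussian random processes. \emph{Rev. Mat. Iberoam.} 13, 1997.

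\bibitem{BGM} D.~C. Brydges, G.~Guadagni and P.~K. Mitter. Finite range decomposition of Gaussian processes. \emph{J. Stat. Phys.} 115, 2004.

\bibitem{DH} J.~Dziuba\'nski and E.~Hern\'andez. Band-limited wavelets with subexponential decay. \emph{Canad. Math. Bull.} 41, 1998.

\bibitem{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 1987.

\bibitem{Hac} W.~Hackbusch. \emph{Hierarchical Matrices: Algorithms and Analysis}. Springer, 2015.

\bibitem{HNW} T.~Hangelbroek, F.~J. Narcowich and J.~D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. \emph{SIAM J. Math. Anal.} 42, 2010.

\bibitem{HP} M.~Hauck and D.~Peterseim. Super-localization of elliptic multiscale problems. \emph{Math. Comp.} 92, 2023.

\bibitem{LP} H.~Luschgy and G.~Pag\`es. Expansions for Gaussian processes and Parseval frames. \emph{Electron. J. Probab.} 14, 2009.

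\bibitem{MB} J.~M. Melenk and I.~Babu\v{s}ka. The partition of unity finite element method: Basic theory and applications. \emph{Comput. Methods Appl. Mech. Engrg.} 139, 1996.

\bibitem{MST} Y.~Meyer, F.~Sellan and M.~S. Taqqu. Wavelets, generalized white noise and fractional integration: The synthesis of fractional Brownian motion. \emph{J. Fourier Anal. Appl.} 5, 1999.

\bibitem{OS} H.~Owhadi and C.~Scovel. \emph{Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization}. Cambridge University Press, 2019.

\bibitem{Ran} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{SSO} F.~Sch\"afer, T.~J. Sullivan and H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.} 19, 2021. Theorem numbering follows the March 2019 version of arXiv:1706.02205.

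\bibitem{Sch} L.~L. Schumaker. \emph{Spline Functions: Basic Theory}, 3rd edition. Cambridge University Press, 2007.

\bibitem{TT} T.~Taillefumier and J.~Touboul. Multi-resolution Schauder approach to multidimensional Gauss--Markov processes. arXiv:1009.0533, 2010.

\bibitem{TK} F.~Tronarp and T.~Karvonen. Orthonormal expansions for translation-invariant kernels. \emph{J. Approx. Theory}, 2024. arXiv:2206.08648.

\bibitem{Wat} G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}, 2nd edition. Cambridge University Press, 1944.

\end{thebibliography}

\end{document}
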